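# Efficient Adaptive Data Analysis over Dense Distributions: Lower Bounds beyond Linear Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huh (2026) showed that a polynomial-time mechanism can answer $T$ adaptive linear queries from $O(\log T)$ samples when the data distribution is dense in a known prior. We show that this benefit disappears for low-sensitivity queries. Efficient black-box mechanisms need $\Omega(\sqrt T/\epsilon^2)$ samples for accuracy $\epsilon$, which matches, up to logarithms, what noise addition achieves for arbitrary distributions. The bound holds on a domain of polynomial size, even when the target is within a factor $1\pm\epsilon\cdot\omega(\log(T/\epsilon))$ of the prior at every point. At factor $1\pm\epsilon$, no data are needed. Assuming one-way functions, the same sample bound holds at inverse-polynomial density for mechanisms that see the code of each query. For arbitrary queries on batches of $k$ records, we prove a time–sample trade-off. If the running time is subquadratic in the inverse density, $\tilde\Theta(k^2)$ samples are necessary and sufficient, and no polynomial-time black-box mechanism attains $k^{1+o(1)}$.

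## 1 Introduction

An analyst who chooses each analysis after seeing earlier results can overfit the data. Adaptive data analysis (ADA) [DFH+15, HU14] asks how many samples a mechanism needs to keep $T$ such analyses accurate for the population. For linear queries, the answer depends on running time. Mechanisms that can enumerate the domain need $O(\log T)$ samples [HR10, BNS+16], whereas efficient mechanisms need $\Omega(\sqrt T)$ if one-way functions exist [SU15].

Huh [Huh26] removed this gap under a distributional assumption. If the target $\mathcal D$ is $\lambda$-dense in a samplable prior $\mathcal D_g$, meaning $\mathcal D\le\mathcal D_g/\lambda$ pointwise, then $O(\lambda^{-1}\epsilon^{-4}\log(T/\epsilon))$ samples and polynomial time suffice. This covers unknown Boolean labels on features with a known distribution.

That theorem concerns averages over single records, and many statistics are not of this form. The usual generalization is the class of low-sensitivity queries, which includes suitably scaled U-statistics and optimal values of empirical risk minimization. Both classical upper bounds, $\sqrt T$ and $\log T$, extend to this class [BNS+16]. We therefore ask: *does density still give efficient mechanisms with logarithmic sample complexity when the queries are nonlinear?*

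The answer is no, even when the prior is almost exactly correct.

### 1.1 Main Results

**Low-Sensitivity Queries.** A mechanism is *black-box* if it accesses queries only by evaluating them on inputs of its choice. Huh's mechanism, noise addition, and private multiplicative weights are all black-box.

**Theorem 1.1** (Restatement of Theorem 4.1). *Let $0<\beta\le1$, and suppose the target is promised to satisfy $(1-\beta)\mathcal D_g\le\mathcal D\le(1+\beta)\mathcal D_g$. A black-box mechanism with $M\ge C_1\epsilon^{-2}$ samples that answers $T$ adaptive low-sensitivity queries within $\epsilon$ must either have $M=\Omega(\sqrt T/\epsilon^2)$ or make $e^{\Omega(\beta/\epsilon)}/M$ evaluations. This holds on a domain of size $O(M^3)$.*

The number of evaluations is superpolynomial once $\beta=\epsilon\cdot\omega(\log(T/\epsilon))$. Three comparisons locate the result.

- **The sample bound is tight up to logarithms.** Noise addition uses $\tilde O(\sqrt T/\epsilon^2)$ samples and one evaluation per query, for every distribution [BNS+16].
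- **The density threshold is tight up to a logarithm.** A low-sensitivity query has values under $\mathcal D$ and $\mathcal D_g$ that differ by at most $\mathrm{TV}(\mathcal D,\mathcal D_g)\le\beta/2$. So for $\beta\le\epsilon$, sampling the prior answers every query.
- **The obstacle is computational.** With exponential time, $\tilde O(\epsilon^{-3}\log|\mathcal I|\log T)$ samples suffice on a domain $\mathcal I$ [BNS+16].

Taking $\beta=1$ gives the distribution-specific setting with deterministic Boolean labels.

**Mechanisms That See the Code.** Assuming one-way functions, the bound $\Omega(\sqrt T/\epsilon^2)$ holds for all polynomial-time mechanisms at density $\epsilon^{O(1)}$. For Boolean labels we obtain $\Omega(\sqrt T/\epsilon)$ (Theorem 4.2).

**Queries on Smaller Batches.** A mechanism may hold many more records than each query reads. For arbitrary queries on $k$ records and every integer $r\ge2$, it needs either $\Omega_r(k^{1+1/(r-1)})$ samples or $\lambda^{-r}/(20k)$ evaluations (Theorem 5.1). The case $r=2$ is matched by a mechanism with $\tilde O(k^2)$ samples and time nearly linear in $1/\lambda$ (Theorem 5.2).

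### 1.2 Technical Overview

The attacks of [HU14, SU15] place a secret key in each record. A mechanism can read a query only where it holds the key, and a fingerprinting code identifies which keys it holds. Density defeats these attacks, because a valid record can be guessed with probability $\lambda$.

We spread each secret over a group of features that receives about $\epsilon^{-2}$ records. The lock on a group opens when the input's log-likelihood ratio in that group, target against prior, is several standard deviations above its mean. A fresh sample opens a constant fraction of the locks by chance, so every lock affects the population value.

The mechanism's own sample falls short of most locks by at least one standard deviation, which is $\Theta(\beta/\epsilon)$. It cannot close this gap. Any editing of the sample raises the log-likelihood ratio by $J$ with probability at most $e^{-J}$. Letting the locks open gradually keeps the sensitivity low and yields the factor $\epsilon^{-2}$.

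### 1.3 Related Work

Our reduction follows Hardt and Ullman [HU14] and Steinke and Ullman [SU15], and uses the latter's code unchanged. The locks are the new ingredient. Their linear-query attacks cannot work on dense targets [Huh26] or on domains of polynomial size [HR10]. We know of no earlier $\sqrt T$ lower bound in either setting.

For arbitrary distributions, [SU15] gives $\Omega(\sqrt T/\epsilon)$, and [NSS+18] gives $\Omega(\sqrt T/\epsilon^2)$ for mechanisms that must also be accurate on their sample. Gribelyuk et al. [GLL+26] recently answered linear queries with $\tilde O(\sqrt T/\epsilon+\epsilon^{-2})$ samples. Theorem 1.1 does not assume sample accuracy.

Our likelihood inequality is a conditional form of the no-hypercompression inequality [Grü07], and is related in spirit to limits on sample amplification [AGSV20]. The cryptographic lock uses Reed–Solomon secret sharing [MS81].

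Feldman and Steinke [FS17] answer queries on $k$ records with $\tilde O(k^{3/2})$ samples, in time exponential in $k$. Feldman and Ghazi [FG17] reduce such queries to linear ones on dense classes, also at exponential cost. Our matching mechanism keeps the lazy updates and transcript counting of [Huh26]. It adds a hybrid argument of the kind used in learning from refutation [Vad17, KL18], and capped multiplicative weights as in [BHK09].

### 1.4 Organization

§2 gives the model, and §3 reduces lower bounds to the construction of locks. §4 treats low-sensitivity queries, §5 treats smaller batches, and §6 discusses limitations.

## 2 Preliminaries

**Notation.** We write $[U]=\{1,\dots,U\}$ and $q(\mathcal P)=\mathbb E_{z\sim\mathcal P}[q(z)]$. We set $x_+=\max\{x,0\}$ and $\mathsf{sign}(0)=1$. The domain $\mathcal I$ is finite. In every lower bound the prior is uniform.

### 2.1 Problem Setting: Adaptive Nonlinear Queries

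A query of *arity* $k$ is a function $q:\mathcal I^k\to[-1,1]$, with population value $q(\mathcal D^k)$. It is *low-sensitivity* if changing one argument changes its value by at most $1/k$. The standard model of [BNS+16] takes $k$ equal to the sample size.

The analyst chooses $\mathcal D$, and the mechanism receives $S\sim\mathcal D^M$. In each of $T$ rounds, the analyst chooses $q_t$ based on the earlier answers, and the mechanism returns $a_t$. The *error* is $\max_t|a_t-q_t(\mathcal D^k)|$.

A black-box mechanism may evaluate any current or past query. Our black-box lower bounds count only these evaluations and allow unlimited other computation.

### 2.2 Interactive Fingerprinting Codes

A code with $U$ users plays against a coalition $\mathcal C\subseteq[U]$, chosen independently of the code's coins. In round $t$ the code produces $c^t\in\{-1,1\}^U$. Set $\bar c^t_u=0$ if user $u$ has already been accused, and $\bar c^t_u=c^t_u$ otherwise. The coalition sees $(\bar c^t_u)_{u\in\mathcal C}$ and replies with $b_t\in\{-1,1\}$. The code may then accuse more users.

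The code *wins* if it accuses at most $0.6U$ users in total and, in some round, $c^t_u=-b_t$ for every $u$.

**Theorem 2.1** ([SU15, Theorem 2.2]). *There are constants $U_0\ge2$ and $C_0$ such that, for every $U\ge U_0$, an efficient code with at most $C_0U^2$ rounds wins with probability at least $0.99$ against every coalition of size at most $U/2$.*

This is the cited theorem with collusion bound $\lfloor U/2\rfloor$, robustness parameter $0$, and false-accusation fraction $1/10$.

## 3 Adaptive Attack via Lock Systems

**Definition 3.1** (Lock system). A *lock system* with $U$ users is a joint distribution of a target $\mathcal D$ and functions $\phi_1,\dots,\phi_U:\mathcal I^k\to[0,1]$ with $\sum_u\phi_u\le1$. It comes with a set $\mathcal C\subseteq[U]$ determined by these objects and by $S\sim\mathcal D^M$.

The system has *weight* $w$ if always $\phi_u(\mathcal D^k)\ge w/U$ for every $u$. It is *$\tau$-secure* if both of the following hold.

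1. $\Pr[|\mathcal C|>U/2]\le0.01$.
2. Suppose an algorithm receives $S$, $\mathcal C$ and $(\phi_u)_{u\in\mathcal C}$, and outputs at most $\tau$ tuples. Then the probability that $\phi_u(z)>0$ for some output $z$ and some $u\notin\mathcal C$ is at most $0.05$.

The analyst draws the lock system and runs the code independently. It asks

$$q_t=\sum_{u\in[U]}\bar c^t_u\,\phi_u \tag{3.1}$$

and passes $b_t=\mathsf{sign}(a_t)$ to the code.

**Lemma 3.2** [From Locks to Lower Bounds]. *Suppose the system has $U\ge U_0$ users, has weight $w$, and is $\tau$-secure. After at most $C_0U^2$ queries, every black-box mechanism with $M$ samples and at most $\tau$ evaluations has error at least $0.4w$, with probability at least $0.9$.*

*Proof.* Consider an ideal game in which evaluations of $q_t$ are answered using $\sum_{u\in\mathcal C}\bar c^t_u\phi_u$. Condition on the locks and the sample. The mechanism then defines a strategy for the coalition $\mathcal C$. By Theorem 2.1 and condition 1, the code wins the ideal game with probability at least $0.98$.

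An algorithm as in condition 2 can simulate the ideal game, including the code, and output all evaluated tuples. The real and ideal games agree unless one of these tuples has $\phi_u(z)>0$ for some $u\notin\mathcal C$. So the code wins the real game with probability at least $0.93$.

When it wins, there is a round in which at least $0.4U$ of the coefficients in (3.1) equal $-b_t$ and the rest vanish. In that round $b_tq_t(\mathcal D^k)\le-0.4w$, while $b_ta_t\ge0$. ∎

## 4 Sample Complexity of Low-Sensitivity Queries

For $f:\mathcal X\to\{-1,1\}$ and $0<\beta\le1$, let $\mathcal D_{f,\beta}$ draw $x$ uniformly and then draw $y\in\{-1,1\}$ with mean $\beta f(x)$. Its likelihood ratio against the uniform prior is $1+\beta yf(x)\in[1-\beta,1+\beta]$.

**Theorem 4.1** [Black-Box Lower Bound]. *There are universal constants $c_1,C_1>0$ with the following property. Let $0<\epsilon\le c_1$, $M\ge C_1\epsilon^{-2}$ and $0<\beta\le1$. There is an analyst that chooses a target $\mathcal D_{f,\beta}$ with $|\mathcal X|=O(M^3)$ and asks at most $C_1\epsilon^4M^2$ low-sensitivity queries of arity $M$. Against it, every black-box mechanism with $M$ samples and at most $e^{c_1\beta/\epsilon}/M$ evaluations has error greater than $\epsilon$, with probability at least $0.9$.*

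The next theorem is proved in Appendix A.

**Theorem 4.2** [Cryptographic Lower Bound]. *Assume one-way functions secure against polynomial-size circuits. Let $C_2\epsilon^{-2}\le M\le\mathrm{poly}(1/\epsilon)$, where $C_2$ is a universal constant. In each case below there is a polynomial-time analyst that sends low-sensitivity queries of arity $M$ as circuits. Against it, every polynomial-time mechanism with $M$ samples has error greater than $\epsilon$ with probability at least $0.9$, for all sufficiently small $\epsilon$.*

*(a) The target is $\Omega(\epsilon^6)$-dense, the domain has size $\mathrm{poly}(1/\epsilon)$, and $T=O(\epsilon^4M^2)$.*

*(b) The target has uniform features and deterministic Boolean labels, and $T=O(\epsilon^2M^2)$.*

### 4.1 Proof of Theorem 4.1

Let $U\ge U_0$, $n=M/U$ and $\gamma=\beta/2$. We assume that $n$ exceeds a sufficiently large universal constant, and choose $U$ in Step 4.

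Take $\mathcal X=[U]\times[10^8M^2]$ and draw $f$ uniformly. *Group $u$* consists of the features with first coordinate $u$, and $f_u$ is the restriction of $f$ to it. A sample of size $M$ repeats a feature with probability at most $10^{-8}$.

**Step 1. The likelihood score.** A record in a tuple $z$ is *kept* if it is the first record with its feature. Define

$$\Lambda_u(z)=\sum_{\text{kept }(x,y)\text{ in group }u}\ln\bigl(1+\gamma yf(x)\bigr).$$

Each summand has absolute value between $\gamma/2$ and $2\gamma$. Changing one record affects the summands of at most two features, so neighboring tuples satisfy

$$\sum_u|\Lambda_u(z)-\Lambda_u(z')|\le8\gamma. \tag{4.1}$$

For $z\sim\mathcal D_{f,\beta}^M$, let $\tilde\Lambda_u$ be the same sum over all records in group $u$, kept or not. It is a sum of $M$ independent copies of a variable $W$ whose law depends on neither $f$ nor $u$. Let $\mu$ and $\sigma^2$ be the mean and variance of $\tilde\Lambda_u$.

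Since $\Pr[W\ne0]=1/U$, Cauchy–Schwarz gives $(\mathbb EW)^2\le\mathbb EW^2/U\le\mathbb EW^2/2$. Therefore

$$\gamma\sqrt{n/8}\le\sigma\le2\gamma\sqrt n. \tag{4.2}$$

As $|W-\mathbb EW|\le4\gamma$, the Berry–Esseen error for $\tilde\Lambda_u$ is at most $4\gamma/\sigma\le12/\sqrt n$. The standard normal tail is below $0.0014$ at $3$ and above $2.8\cdot10^{-7}$ at $5$. Also $\Lambda_u=\tilde\Lambda_u$ unless a feature repeats. Hence, for every $f$,

$$\Pr[\Lambda_u(z)>\mu+3\sigma]\le0.002,\qquad\Pr[\Lambda_u(z)\ge\mu+5\sigma]\ge10^{-7}. \tag{4.3}$$

**Step 2. The locks.** Set

$$\phi_u(z)=\frac{\min\{\sigma,\ (\Lambda_u(z)-\mu-4\sigma)_+\}}{8\gamma M},\qquad\mathcal C=\{u:\Lambda_u(S)>\mu+3\sigma\}.$$

By (4.2), $\sum_u\phi_u\le1$. By (4.1), every query (3.1) has sensitivity at most $1/M$. By (4.2) and (4.3),

$$\phi_u(\mathcal D_{f,\beta}^M)\ge\frac{10^{-7}\sigma}{8\gamma M}\ge\frac{c_0}{U\sqrt n},\qquad c_0=4\cdot10^{-9}.$$

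So the weight is $c_0/\sqrt n$. Markov's inequality and (4.3) give $\Pr[|\mathcal C|>U/2]\le0.004$, which is condition 1.

**Step 3. Editing the sample rarely raises its score.**

**Lemma 4.3.** *Condition on a sample $S$ with distinct features. For every fixed tuple $z$ and every $u$,*

$$\mathbb E\bigl[e^{\Lambda_u(z)-\Lambda_u(S)}\mid S\bigr]\le1.$$

*Proof.* Given $S$, the values $f(x)$ are independent. If $x$ is absent from $S$, then $f(x)$ is uniform. If $(x,y)$ occurs in $S$, then $\xi=yf(x)$ has mean $\beta\ge\gamma$.

The exponential is a product of independent factors, one for each feature $x$ of group $u$. Compare $S$ with the kept records of $z$.

- If $x$ occurs in neither, or has the same label in both, the factor is $1$.
- If $x$ occurs only in $z$, the factor is $1\pm\gamma f(x)$, with mean $1$.
- If $x$ occurs only in $S$, the factor is $\frac1{1+\gamma\xi}=\frac{1-\gamma\xi}{1-\gamma^2}$, with mean $\frac{1-\beta\gamma}{1-\gamma^2}\le1$.
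- If $x$ has opposite labels, the factor is $\frac{1-\gamma\xi}{1+\gamma\xi}=\frac2{1+\gamma\xi}-1$, with mean at most $1$ by the previous case. ∎

Now fix an algorithm as in condition 2 and a user $u$. Let $Z_u$ be its output on the input

$$S,\qquad\mathcal C\setminus\{u\},\qquad(\phi_{u'})_{u'\in\mathcal C\setminus\{u\}}.$$

This input is determined by $S$ and $(f_{u'})_{u'\ne u}$. So $Z_u$ is independent of $f_u$ given $S$. On the event $u\notin\mathcal C$, it is the algorithm's actual output.

If $u\notin\mathcal C$ and $\phi_u(z)>0$, then $\Lambda_u(z)-\Lambda_u(S)>\sigma$. Given a sample with distinct features, Lemma 4.3 and Markov's inequality bound the probability of this by $e^{-\sigma}$ for each tuple in $Z_u$. Summing over tuples and users, the algorithm succeeds with probability at most $10^{-8}+\tau Ue^{-\sigma}$. Since $U\le M/100$, the system is $(e^\sigma/M)$-secure.

**Step 4. Choosing the parameters.** Put $n_\epsilon=(c_0/(3\epsilon))^2$ and $U=\lceil M/n_\epsilon\rceil$. For large enough $C_1$, we have $U\ge U_0$ and $n_\epsilon/2\le n\le n_\epsilon$. For small enough $c_1$, $n$ is as large as required above, and (4.2) gives $\sigma\ge c_1\beta/\epsilon$.

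Lemma 3.2 now gives error at least $0.4c_0/\sqrt n\ge1.2\epsilon$, using $C_0U^2=O(\epsilon^4M^2)$ queries. ∎

## 5 Time–Sample Trade-off for Smaller Batches

We now let the sample size $M$ exceed the arity $k$. Part (b) below shows that hardness for low-sensitivity queries persists when the mechanism holds many batches.

**Theorem 5.1** [Trade-off]. *For every integer $r\ge2$ there is $\kappa_r>0$ such that the following holds for all sufficiently large $k$ and every $\lambda=1/L$ with integer $L\ge2$. Consider black-box mechanisms for $\lambda$-dense targets that make at most $\lambda^{-r}/(20k)$ evaluations.*

*(a) If $M\le\kappa_rk^{1+1/(r-1)}$, then $O(k^4)$ queries of arity $k$ force error greater than $1/3$ with probability at least $0.9$.*

*(b) If $\epsilon\le\kappa_r$ and $M\le\kappa_rk\epsilon^{-1/(r-1)}$, then $O(k^2/\epsilon^2)$ low-sensitivity queries of arity $k$ force error greater than $\epsilon$ with probability at least $0.9$.*

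*Proof.* The features are uniform on $[U]\times[r]$, and a uniformly random function assigns them labels in $[L]$. The target is $\lambda$-dense. Group $u$ is *complete* in a tuple if all $r$ of its features occur. It is *open* if, in addition, their first occurrences carry the correct labels. Each lock $\phi_u$ below depends only on the true labels of group $u$, and vanishes unless that group is open.

Let $\mathcal C$ be the set of groups that meet $S$. We will have $M\le U/2$, which gives condition 1. The labels of the other groups remain uniform given the input in condition 2. A tuple completes at most $k$ groups, so it opens one outside $\mathcal C$ with probability at most $k\lambda^r$. This gives condition 2 with $\tau=\lambda^{-r}/(20k)$.

*(a)* Take $U=\lfloor\frac13(k/(20r))^{r/(r-1)}\rfloor$, which is at least $k$ for large $k$. Read $z$ from left to right, and let $\phi_u(z)$ indicate that $u$ is the first group completed and is open. By symmetry, the weight is the probability that $k$ random features complete some group.

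Among a $\mathrm{Poisson}(k/10)$ number of draws, the features occur independently, each with probability $p=1-e^{-k/(10rU)}\ge k/(20rU)$. Hence $Up^r\ge3$. The number of draws exceeds $k$ with probability at most $0.1$. So the weight is at least $1-e^{-3}-0.1>0.85$, and Lemma 3.2 applies.

*(b)* Let $\phi_u=\mathbf 1\{u\text{ is open}\}/(2k)$. One change affects at most two groups, so the queries are low-sensitivity.

Suppose $U\ge k$, and take $r$ disjoint segments of length $\lfloor k/r\rfloor$ in the tuple. Segment $j$ contains feature $(u,j)$ with probability at least $k/(4r^2U)$. The weight is therefore at least

$$\frac U{2k}\Bigl(\frac k{4r^2U}\Bigr)^r=\frac{(k/U)^{r-1}}{2(4r^2)^r}.$$

Take the largest $U$ for which this is at least $3\epsilon$. Then $U=\Theta_r(k\epsilon^{-1/(r-1)})$, and $U\ge k$ for small $\epsilon$. Apply Lemma 3.2. ∎

The following mechanism is constructed in Appendix B. A prior draw, a query evaluation and an arithmetic operation each count as one step.

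**Theorem 5.2** [Matching Mechanism]. *Let $0<\epsilon,\delta,\lambda\le1/2$. For every $\lambda$-dense target, a black-box mechanism answers $T$ adaptive queries of arity $k$ with error at most $\epsilon$, with probability at least $1-\delta$. It uses*

$$M=O\bigl(k^2\epsilon^{-4}\log(1/\lambda)\log(T/\epsilon)\log(1/\delta)\bigr)$$

*samples and time $\lambda^{-1}\,\mathrm{poly}(k,T,1/\epsilon,\log(1/\lambda),\log(1/\delta))$.*

To compare the two theorems, consider a mechanism with $\lambda^{-\ell}\mathrm{poly}(k,T,M)$ evaluations, where $\ell<r$. Taking $1/\lambda$ to be a large fixed power of $k$ in Theorem 5.1(a) forces $M=\Omega(k^{1+1/(r-1)})$. Both $\log T$ and $\log(1/\lambda)$ are then $O(\log k)$.

Thus no polynomial-time black-box mechanism uses $k^{1+o(1)}\,\mathrm{polylog}(T/\lambda)$ samples at constant accuracy. For $\ell<2$, the exponent $2$ in Theorem 5.2 is optimal. That exponent is a computational cost, since [FS17] uses $\tilde O(k^{3/2})$ samples on the same instances.

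## 6 Discussion and Limitations

Density lets an efficient mechanism guess a valid record, and for linear queries this is enough. It does not let the mechanism reproduce the chance fluctuations of a fresh sample, and low-sensitivity queries can depend on those fluctuations.

Several gaps remain.

- Theorem 4.1 does not constrain polynomial-time mechanisms when $\log T$ is much larger than $\beta/\epsilon$. We do not know whether the exponent $\beta/\epsilon$ is optimal.
- For mechanisms that see the code, our Boolean-label bound is a factor $1/\epsilon$ below the upper bound.
- Theorem 5.1(a) gives a polynomial gap only for polynomially small density, and we match it only at $r=2$. It is open whether $k^{1+c}$ samples suffice in polynomial time for every fixed $c>0$.

## A Proof of Theorem 4.2

Both constructions use $U\ge U_0$ equally likely groups. Put

$$n=M/U,\qquad h=\lceil\sqrt n\rceil,\qquad K=\lfloor n\rfloor+4h.$$

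Let $n_u$ be the number of sample records in group $u$, and let $\mathcal C=\{u:n_u>K-h\}$. The count $n_u$ is binomial, with mean $n$ and variance in $[n/2,n]$. For large $n$, Berry–Esseen gives

$$\Pr[u\in\mathcal C]\le0.002,\qquad\Pr[n_u\ge K+h]=\Omega(1). \tag{A.1}$$

Each group will have a key $\mathsf k_u$ of length $n^{\Theta(1)}$. Let $G$ be a pseudorandom generator that stretches a key to $T$ two-bit blocks [HILL99]. Encode $-1,0,1$ by two-bit strings, and decode the fourth string as $0$.

In round $t$ the analyst computes $e^t_u=\bar c^t_u\oplus G(\mathsf k_u)_t$. Let $\mathsf{Dec}^t_u(\mathsf k)\in\{-1,0,1\}$ be the decoding of $e^t_u\oplus G(\mathsf k)_t$. The circuit for $q_t$ contains only these ciphertexts and public parameters. As before, the code receives $b_t=\mathsf{sign}(a_t)$.

**Step 1. Construction for (a).** Let $\mathbb F$ be a field of characteristic two with $n^3\le|\mathbb F|<2n^3$, and reserve a set $E\subset\mathbb F$ of $h$ points. Draw independent uniform polynomials $p_u$ of degree less than $K$. A record is $(u,x,p_u(x))$, with $(u,x)$ uniform in $[U]\times(\mathbb F\setminus E)$. This target is $1/|\mathbb F|$-dense.

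The key is $\mathsf k_u=p_u|_E$. Any $K$ values of $p_u$ are independent and uniform. So, given $S$, the keys outside $\mathcal C$ are uniform and independent of one another and of the keys in $\mathcal C$.

For a tuple $z$, consider the kept records of group $u$. The *margin* of a polynomial of degree less than $K$ is the number of these records it fits, minus the number it does not fit, minus $K$. A positive margin places the polynomial within the unique decoding radius. Hence at most one polynomial $\hat p_u$ has positive margin $m_u$, and Berlekamp–Welch decoding finds it in polynomial time. Define

$$q_t(z)=\frac1{8M}\sum_{u:\ \hat p_u\text{ exists}}\min\{h,m_u\}\,\mathsf{Dec}^t_u(\hat p_u|_E).$$

Changing one record inserts, deletes or relabels at most two kept records. Each such operation changes the margins in one group by at most $2$. If $\hat p_u$ is unchanged, its summand moves by at most $2$. Otherwise, each decoded polynomial had nonpositive margin on the other side of the operation. Both summands then have absolute value at most $2$, so the change is at most $4$. The sensitivity is therefore at most $1/M$.

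On a true sample, $\hat p_u=p_u$ whenever it exists. A feature repeats within group $u$ with probability $O(1/n)$, so (A.1) gives $m_u\ge h$ with constant probability. Thus

$$q_t(\mathcal D^M)=\frac wU\sum_u\bar c^t_u, \tag{A.2}$$

with $w=\Omega(Uh/M)=\Omega(1/\sqrt n)$. Choose $U$ so that $n=\Theta(\epsilon^{-2})$ and $w\ge3\epsilon$.

**Step 2. Construction for (b).** Draw independent uniform vectors $s_u\in\mathbb F_2^K$. A record is $(u,x,\langle s_u,x\rangle)$, with $(u,x)$ uniform in $[U]\times\mathbb F_2^K$. The key consists of the first $\lfloor h/2\rfloor$ bits of $s_u$.

For $u\notin\mathcal C$, the sampled vectors and the first $\lfloor h/2\rfloor$ unit vectors are linearly independent, except with probability $2^{-h/2}$. So the keys outside $\mathcal C$ have the same independence as in Step 1, except on an event of probability at most $U2^{-h/2}$.

The query solves the linear system given by the records of each group. If the solution is unique, it extracts the key $\mathsf k$ and adds $\mathsf{Dec}^t_u(\mathsf k)/(4M)$ to its output. One change affects at most two groups, so the sensitivity is at most $1/M$.

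By (A.1), a true sample determines $s_u$ with constant probability. Hence (A.2) holds with $w=\Omega(1/n)$. Choose $U$ so that $n=\Theta(1/\epsilon)$ and $w\ge3\epsilon$.

**Step 3. Security.** In both cases, $U\ge U_0$ if $C_2$ is large enough, and $T\le C_0U^2$ has the stated order. The whole game runs in time polynomial in the key length.

Replace the keys outside $\mathcal C$ by fresh uniform keys when forming ciphertexts. The joint law of the sample, the interaction and the code's state changes by at most $U2^{-h/2}=o(1)$ in total variation. Next replace the pads $G(\mathsf k_u)$ for $u\notin\mathcal C$ by uniform strings, one group at a time. Whether the code wins is efficiently checkable, so its winning probability changes by $o(1)$.

In the resulting game, ciphertexts outside $\mathcal C$ are uniform, and the coalition can simulate the mechanism. By (A.1) and Theorem 2.1, the code wins this game with probability at least $0.98$. It therefore wins the real game with probability at least $0.9$ for small $\epsilon$. By (A.2), the error is then at least $0.4w>\epsilon$. ∎

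## B Proof of Theorem 5.2

**The sketch.** Restrict $\mathcal I$ to the support of the prior. The mechanism maintains an acceptance rule $\alpha:\mathcal I\to(0,1/2]$, initially equal to $\lambda/2$. Let $\nu_\alpha$ draw $x\sim\mathcal D_g$, return it with probability $\alpha(x)$, and otherwise return a blank $\bot$.

The ideal rule is $\alpha^*=\lambda\mathcal D/(2\mathcal D_g)\le1/2$. Its law $\nu^*=\frac\lambda2\mathcal D+(1-\frac\lambda2)\delta_\bot$ can be sampled using data.

Put $N=\lceil8k/\lambda\rceil$. For $z\in(\mathcal I\cup\{\bot\})^N$, let $\bar q(z)$ apply $q$ to the first $k$ nonblank entries, and let it be $0$ if there are fewer. Write $F_q(\alpha)=\bar q(\nu_\alpha^N)$. Then $F_q(\alpha^*)=\pi\,q(\mathcal D^k)$, where $\pi=\Pr[\mathrm{Bin}(N,\lambda/2)\ge k]$ is known. Chebyshev's inequality gives $\pi\ge1/2$.

**The update.** Let $z[i\leftarrow x]$ be $z$ with entry $i$ replaced by $x$, and put

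$$\Delta_i(z,x)=\bar q(z[i\leftarrow x])-\bar q(z[i\leftarrow\bot]).$$

Given $q$ and a sign $\theta$, an update proceeds as follows.

1. Draw $s$ uniformly from $[0,1]$, and set $\mu_s=s^2\nu_\alpha+(1-s^2)\nu^*$.
2. Using unused data, draw independent $z_{j,0},z_{j,1}\sim\mu_s$ for each $j\in[N]$. For $b\in\{0,1\}^N$, write $z^b=(z_{j,b_j})_j$.
3. Draw $i\in[N]$ and $b^1,\dots,b^k\in\{0,1\}^N$ uniformly. Put $\hat g(x)=\frac1k\sum_l\Delta_i(z^{b^l},x)$ and $v=2s\theta\hat g$.
4. Replace $\alpha$ by $\min\{1/2,\ \alpha e^{\eta v}\}$, where $\eta=\epsilon/448$.

**Lemma B.1** [Moments of the Update]. *We have $|v|\le4$, $v(\bot)=0$, and*

$$\mathbb E[v(\nu^*)-v(\nu_\alpha)]=\frac{\theta\,(F_q(\alpha^*)-F_q(\alpha))}N,\qquad\mathbb E[v^2(\nu_\alpha)]\le\frac{28}N.$$

*Proof.* The pointwise claims are immediate. The product rule gives

$$-\frac d{ds}\bar q(\mu_s^N)=2s\sum_i\mathbb E_{z\sim\mu_s^N}\bigl[\mathbb E_{x\sim\nu^*}\Delta_i(z,x)-\mathbb E_{x\sim\nu_\alpha}\Delta_i(z,x)\bigr].$$

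Integrating over $s$ proves the first moment identity.

Since $s^2\nu_\alpha\le\mu_s$, it remains to show $\mathbb E[\hat g^2(\mu_s)]\le7/N$ for each fixed $s$. Let $H_i(x)=\mathbb E_b\,\bar q(z^b[i\leftarrow x])$. Averaging over $b^1,\dots,b^k$ gives

$$\mathbb E\,\hat g(x)^2\le(H_i(x)-H_i(\bot))^2+\tfrac1k\,\mathbb E_b\,\Delta_i(z^b,x)^2. \tag{B.1}$$

Blanking an entry matters only if it is among the first $k$ nonblank entries. Hence $\sum_i\Delta_i(z,z_i)^2\le4k$ for every $z$. For $x\sim\mu_s$, the last term in (B.1) therefore has mean at most $4/N$.

Since $\mu_s(\bot)\ge1/2$, the first term on the right has mean at most $3\,\mathrm{Var}_{\mu_s}(H_i)$ over $x$. Let $\bar q=\sum_{A\subseteq[N]}q_A$ be the orthogonal Efron–Stein decomposition under $\mu_s^N$. Then

$$H_i(x)-H_i(\mu_s)=\sum_{A\ni i}\mathbb E_b\,q_A(z^b[i\leftarrow x]).$$

The term for $A$ averages $2^{|A|-1}$ copies of $q_A$. All copies, over all $A$, involve distinct sets of independent variables and are centered in each variable, so they are orthogonal. Consequently

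$$\sum_i\mathbb E\,\mathrm{Var}_{\mu_s}(H_i)=\sum_A|A|\,2^{1-|A|}\|q_A\|^2\le\sum_A\|q_A\|^2\le1.$$

The first term in (B.1) thus contributes at most $3/N$. ∎

**The mechanism.** Set

$$R_0=\lceil10^5k\epsilon^{-2}\ln(1/\lambda)\rceil,\qquad R=R_0\lceil\log_2(4/\delta)\rceil.$$

Reserve $18kR$ records for updates. Separately, reserve a holdout $V$ of

$$m=\bigl\lceil128\epsilon^{-2}\bigl(R\ln(24T/\epsilon)+\ln(8T/\delta)\bigr)\bigr\rceil$$

batches of $k$ records. Let $q(V)$ be the average of $q$ over these batches.

On query $q$, compute a Monte Carlo estimate $\hat u$ of $F_q(\alpha)/\pi$, accurate to $\epsilon/8$ except with probability $\delta/(4T)$.

- If $|\hat u-q(V)|\le\epsilon/2$, or if $R$ updates have occurred, answer $\hat u$.
- Otherwise, answer $q(V)$ rounded to the nearest multiple of $\epsilon/2$, and update with $\theta=\mathsf{sign}(q(V)-\hat u)$.

After every $R_0$ updates, reset $\alpha$ to $\lambda/2$ and begin a new *epoch*. We first analyze the mechanism with an unlimited supply of update records.

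**Step 1. The holdout stays accurate.** Fix the target, all coins, and all update records. The interaction is then determined by the rounds, rounded answers and signs of the updates. There are at most $(24T/\epsilon)^R$ such transcripts.

Hoeffding's inequality and a union bound give $|q_t(V)-q_t(\mathcal D^k)|\le\epsilon/8$ for all $t$, except with probability $\delta/4$. All Monte Carlo estimates are accurate except with probability $\delta/4$. When both events hold, every update is *valid*, meaning

$$\theta\,(F_q(\alpha^*)-F_q(\alpha))\ge\epsilon/8.$$

**Step 2. There are few updates.** Consider the nonnegative potential

$$\Phi(\alpha)=N\,\mathbb E_{\mathcal D_g}\bigl[\alpha^*\ln(\alpha^*/\alpha)-\alpha^*+\alpha\bigr].$$

At the start of an epoch it equals $\frac{N\lambda}2\mathrm{KL}(\mathcal D\|\mathcal D_g)\le4.5k\ln(1/\lambda)$. Capping $\alpha$ at $1/2$ cannot increase it, because $\alpha^*\le1/2$. Using $e^x\le1+x+x^2$ for $|x|\le1$, an update changes it by at most

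$$-N\eta\bigl(v(\nu^*)-v(\nu_\alpha)\bigr)+N\eta^2v^2(\nu_\alpha).$$

Validity is determined before the update's randomness is drawn. By Lemma B.1, a valid update lowers $\Phi$ in conditional expectation by at least $\eta\epsilon/8-28\eta^2=\epsilon^2/7168$.

Within an epoch, the expected number of updates before the first invalid one is therefore at most $R_0/2$. Given the past, an epoch completes $R_0$ valid updates with probability at most $1/2$. So $R$ valid updates occur with probability at most $\delta/4$. Outside these three failure events, the update limit is never reached, and every answer has error at most $\epsilon/2+\epsilon/8$.

**Step 3. Samples and time.** The number of update records is stochastically dominated by $\mathrm{Bin}(2NR,\lambda/2)$, whose mean is at most $9kR$. It exceeds $18kR$ with probability at most $e^{-3kR}\le\delta/4$. The total failure probability is at most $\delta$, and $M=km+18kR$ has the stated order.

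The rule $\alpha$ is stored as a list of at most $R_0$ updates. For each tuple $z^{b^l}$, it suffices to store the first $k$ nonblank entries outside position $i$, together with the rank of position $i$ among them. Evaluating $\alpha$ at a point then takes $O(k^2R_0)$ steps. Each round uses $O(N\epsilon^{-2}\log(T/\delta))$ such evaluations, which gives the stated running time. ∎
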